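\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\D{\mathbb{D}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\title{\bf Almost everywhere behavior of Patil's approximants in Hardy spaces:\\ the case of a Carleson measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ in the Hardy space $H^p$, $1<p<\infty$, is observed on a determining Carleson measure $\mu$ of the closed unit disc and is reconstructed by penalized least squares. When $\mu$ is arc length on a subset of the circle, the reconstructions are Patil's approximants. We prove that for every such $\mu$ they converge to $f$ in $H^p$, and almost everywhere on the part of the circle outside the support of $\mu$. For $p=2$ the maximal inequality has an absolute constant and a logarithmic weight of optimal order, and the pointwise convergence extends to suitably small noise and to the spectral expansion of the Toeplitz operator of $\mu$. For positive nondecreasing $\omega$, the condition $\sum\omega(n)|\hat f(n)|^2<\infty$ gives convergence almost everywhere on the whole circle, for all such $\mu$, if and only if $\sum 1/(n\omega(n))<\infty$. The proofs rest on writing the approximants as averages of nested rational interpolants.
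\end{abstract}

\section{Introduction}

We write $H^p$ for the Hardy spaces of the unit disc $\D$, and $m$ for normalized length on the circle $\T$. Suppose that $f\in H^p$, $1<p<\infty$, is known through its restriction $g$ to a set $E\subset\T$ with $m(E)>0$. Patil \cite{P} showed that $f$ is the limit in $H^p$, as $\lambda\to\infty$, of
\begin{equation}\label{patil}
g_\lambda(z)=\lambda h_\lambda(z)\int_E\frac{\overline{h_\lambda(\xi)}\,g(\xi)}{1-\bar\xi z}\,dm(\xi),
\end{equation}
where $h_\lambda$ is outer with modulus $(1+\lambda\chi_E)^{-1/2}$. This is a form of the Carleman--Goluzin--Krylov formula \cite{A}. The same functions arise in the identification of linear systems from band-limited data \cite{ABL}, because for $g\in L^2$ and $\mu=\chi_Em$ the function $g_\lambda$ minimizes
\begin{equation}\label{min}
\lambda\int|h-g|^2\,d\mu+\|h\|_2^2,\qquad h\in H^2 .
\end{equation}

Gomari Buanani \cite{G} asked whether $g_\lambda\to f$ almost everywhere on the unobserved part of the boundary, and studied the size of $g_\lambda(x)$ off an interval by residues. For an arc, Baratchart, Grimm, Leblond and Partington \cite{BGLP} obtained rates, and pointwise convergence for smooth $f$. These works depend on explicit formulas.

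Problem \eqref{min} is Tikhonov's method of analytic continuation, and it makes sense for much more general data. They may carry unequal weights, or lie at interior points, on an interior curve as in \cite{GH}, or on a radius. The natural class is that of \emph{Carleson measures}: the nonzero positive measures on $\overline\D$ with $\int|h|^2d\mu\le C_\mu\|h\|_2^2$ for all polynomials $h$. We call $\mu$ \emph{determining} if no nonzero function of $H^2$ vanishes $\mu$-a.e. This only excludes measures carried by a finite set or a Blaschke sequence in $\D$. We keep the name of Patil's approximants for the minimizers $g_\lambda$, although \eqref{patil} is no longer available.

Our aim is to treat the question of \cite{G} for every determining Carleson measure. We prove the following.

\begin{enumerate}
\item If $f\in H^p$, $1<p<\infty$, then $g_\lambda\to f$ in $H^p$ and almost everywhere on $\T\setminus\supp\mu$ (Theorems~\ref{norm} and \ref{main}). For $p=2$,
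\[
\int_{\T\setminus\supp\mu}\ \sup_{\lambda>0}|g_\lambda(\zeta)|^2\,\frac{dm(\zeta)}{\log\big(8/\dist(\zeta,\supp\mu)\big)}\le C\|f\|_2^2
\]
with an absolute constant. No function of the distance of smaller order can replace the logarithm (Corollary~\ref{sharp}).

\item On the support, convergence may fail. For positive nondecreasing $\omega$, the condition $\sum\omega(n)|\hat f(n)|^2<\infty$ ensures convergence a.e.\ on $\T$ for all these measures exactly when $\sum1/(n\omega(n))<\infty$ (Theorem~\ref{weyl}).

\item For $f\in H^2$, convergence a.e.\ off the support persists under noise of size $o(\lambda^{-1/2})$ in $L^2(\mu)$. It also holds for spectral cut-off and for Landweber's iteration (Theorem~\ref{noise}).
\end{enumerate}
In particular, Carleson's theorem holds for the spectral expansion of every bounded, positive, injective Hankel matrix. Also, the doubly orthogonal system of any measure with infinite compact support in $\D$ is a basis of $H^p$, $1<p<\infty$, and satisfies the Carleson--Hunt inequality.

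Our substitute for \eqref{patil} comes from kernel regression, where it is known that a ridge estimator is the mean of interpolants on a determinantal random set of nodes \cite{FSS,MDK}. We observe that, by a theorem of Lyons \cite{L}, these sets can be made to increase with $\lambda$. The maximal function of the $g_\lambda$ is then bounded by an average of maximal functions of Malmquist--Takenaka series.

The closest earlier result concerns these series. Mnatsakanyan \cite{M} proved their maximal inequality when all nodes lie in a disc $|z|\le r<1$, with the sharp order $\log^{1/2}\frac1{1-r}$ in $L^2$. Our Proposition~\ref{chains} follows his division into small and large scales, but replaces $1-r$ by the distance from each boundary point to the nodes. This lets the nodes reach the circle. Our Proposition~\ref{example} superposes many configurations like the one in his lower bound. At small scales we use the form of Carleson's theorem due to Becker, van Doorn, Jamneshan, Srivastava and Thiele \cite{B}, so we do not reprove Carleson's theorem. The series condition in 2 is the one that Ul'yanov \cite{U} found for rearranged Haar series.

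Section 2 establishes the averaging formula for discrete measures and passes to general ones. Section 3 treats the pointwise behavior as $\lambda\to\infty$. Section 4 contains examples, including the half-plane problem of \cite{G}.

\medskip
\noindent{\bf Notations.}
\begin{enumerate}
\item $P_+$ is the Riesz projection and $\mathcal M$ is the Hardy--Littlewood maximal operator. The positive constants $C$, $c$, and those implied by $O(\cdot)$, are absolute unless they carry an index.

\item For $a\in\D$ we put $k_a(z)=(1-\bar az)^{-1}$, $P_a(\zeta)=(1-|a|^2)/|\zeta-a|^2$ and $b_a(z)=\frac{|a|}{a}\frac{a-z}{1-\bar az}$, with $b_0(z)=z$.

\item For a finite set $X\subset\D$ we put $B_X=\prod_{a\in X}b_a$, $S_Xf=P_+(\overline{B_X}f)$ and $\Pi_Xf=B_XS_Xf$. Thus $\Pi_X$ is the orthogonal projection of $H^2$ onto $B_XH^2$, and $|\Pi_Xf|=|S_Xf|$ on $\T$. The function $f-\Pi_Xf$ is rational and interpolates $f$ on $X$. A \emph{chain} is a finite increasing sequence of finite subsets of $\D$.

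\item $\mu$ is always a Carleson measure. By Carleson's embedding theorem the trace map $J:H^p\to L^p(\mu)$ is bounded for $1<p<\infty$. By duality, so is the map $J^*g(z)=\int g(a)k_a(z)\,d\mu(a)$ from $L^p(\mu)$ to $H^p$. We put
\[
T=J^*J,\qquad R_\lambda=(I+\lambda T)^{-1},\qquad Q_\lambda=I-R_\lambda=\lambda R_\lambda T .
\]
The minimizer of \eqref{min} is $g_\lambda=\lambda R_\lambda J^*g$. For exact data $g=Jf$ it is $g_\lambda=Q_\lambda f$.

\item For $\zeta\in\T$ we put $d(\zeta)=\dist(\zeta,\supp\mu)$ and $\ell(\zeta)=\log(8/d(\zeta))$, with $1/\ell=0$ on $\supp\mu$.
\end{enumerate}

\section{Averages of interpolants}

We begin with the two results that we take from the literature. The principal submatrix of $K$ indexed by $Y$ is denoted by $K_Y$.

\begin{theorem}[{\cite[Theorem 8.1]{L}}]\label{lyons}
Let $0\le K\le K'\le I$ be commuting Hermitian matrices indexed by a finite set $A$. Let $X$, $X'$ be random subsets of $A$ with $\Pr(Y\subset X)=\det K_Y$ and $\Pr(Y\subset X')=\det K'_Y$ for all $Y\subset A$. Then $X$ is stochastically dominated by $X'$.
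\end{theorem}

By Strassen's theorem, this means that the two sets can be coupled so that $X\subset X'$.

\begin{theorem}[{special case of \cite[Theorem 1.1]{B}}]\label{carleson}
Let $\phi_1,\dots,\phi_N$ be real continuous functions on $\R$ with a common zero, and let $t_1,\dots,t_N$ be distinct real numbers. For an interval $\Delta$ of length $2r$ and indices $n,n'$, put $\psi=\phi_n-\phi_{n'}$ and $D=r|t_n-t_{n'}|$. Suppose that in all cases the oscillation of $\psi$ on $\Delta$ is at most $D$, and that
\[
\Big|\int e^{i\psi}\varphi\,dy\Big|\le\frac{2^{10}|\Delta|}{1+D}\big(\|\varphi\|_\infty+r\Lip\varphi\big)
\]
for every Lipschitz function $\varphi$ supported in $\Delta$. Then the operator
\[
\mathcal Cu(x)=\max_n\ \sup_{0<\alpha<\beta}\Big|\int_{\alpha<|x-y|<\beta}\frac{e^{-i\phi_n(y)}u(y)}{x-y}\,dy\Big|
\]
is of restricted weak type $(q,q)$ for $1<q\le2$, with a constant depending only on $q$.
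\end{theorem}

\begin{rem}
The metric that \cite{B} attaches to $\Delta$ is here $D$. The monotonicity, doubling and covering axioms of \cite{B} are immediate for it, and the required $L^2$ bound for the nontangential maximal Hilbert transform is classical.

In fact $\|\mathcal Cu\|_p\le C_p\|u\|_p$ for all $1<p<\infty$, by a standard argument (compare \cite{GMS}). Interpolation gives this for $p<2$. If $x,y\in\Delta$, $u_1=u\chi_{3\Delta}$ and $u_2=u-u_1$, the kernel estimates give
\[
|\mathcal Cu(y)-\mathcal Cu_2(x)|\le\mathcal Cu_1(y)+C\mathcal Mu(x).
\]
Hence the sharp function of $\mathcal Cu$ is at most $C(\mathcal M|u|^{3/2})^{2/3}$. Since $N$ is finite, $\mathcal Cu\in L^p$ whenever $u\in L^p$, and the Fefferman--Stein inequality covers $p\ge2$.
\end{rem}

\subsection{Discrete case}

\begin{prop}\label{average}
Let $\mu=\sum_{a\in A}c_a\delta_a$, with $A\subset\D$ finite and $c_a>0$, and let $0<\lambda_1<\dots<\lambda_N$. There is a random chain $X_1\subset\dots\subset X_N\subset A$ such that $R_{\lambda_n}=\E\,\Pi_{X_n}$ for every $n$. In particular, for $f\in H^2$,
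\begin{equation}\label{transfer}
\max_n|R_{\lambda_n}f|\le\E\max_n|S_{X_n}f|\qquad\text{a.e. on }\T .
\end{equation}
\end{prop}

\begin{proof}
For a single $\lambda$ this is the identity of \cite{FSS,MDK}, which we prove for completeness. Put $v_a=\sqrt{c_a}\,k_a$, so that $T=\sum\langle\cdot,v_a\rangle v_a$, and let $\Gamma$ be the Gram matrix of the $v_a$. Give $X\subset A$ the probability $\lambda^{|X|}\det\Gamma_X/\det(I+\lambda\Gamma)$. For $u\in H^2$,
\[
\det\big(I+\lambda T+\langle\cdot,u\rangle u\big)=\det(I+\lambda\Gamma)\,\big(1+\langle R_\lambda u,u\rangle\big).
\]
The left side is the sum of the Gram determinants of all subfamilies of the family formed by the $\sqrt\lambda\,v_a$ and $u$. The subfamilies without $u$ contribute $\det(I+\lambda\Gamma)$. The others contribute $\sum_X\lambda^{|X|}\det\Gamma_X\,\|\Pi_Xu\|_2^2$, because $\|\Pi_Xu\|_2$ is the distance from $u$ to the span of the $v_a$, $a\in X$. Thus $\langle R_\lambda u,u\rangle=\E\langle\Pi_Xu,u\rangle$, and $R_\lambda=\E\,\Pi_X$.

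Put $K^\lambda=\lambda\Gamma(I+\lambda\Gamma)^{-1}$. For a diagonal matrix $Z$ with entries $z_a$,
\[
\E\prod_{a\in X}(1+z_a)=\frac{\det(I+(I+Z)\lambda\Gamma)}{\det(I+\lambda\Gamma)}=\det(I+ZK^\lambda).
\]
Comparing coefficients gives $\Pr(Y\subset X)=\det K^\lambda_Y$. The matrices $K^\lambda$ commute and increase with $\lambda$. Theorem~\ref{lyons} therefore gives a monotone coupling for each pair $\lambda_n,\lambda_{n+1}$. Using these couplings as the transitions of a Markov chain, we obtain $X_1\subset\dots\subset X_N$.
\end{proof}

Conversely, any sequence of interpolants can be imitated by a measure.

\begin{prop}\label{converse}
Let $a_1,a_2,\dots$ be a finite or infinite sequence of distinct points of $\D$, and let $Z_n=\{a_1,\dots,a_n\}$. There are a Carleson measure $\mu=\sum c_j\delta_{a_j}$, with all $c_j>0$, and numbers $\lambda_n\ge n$ such that $\|R_{\lambda_n}-\Pi_{Z_n}\|\le2^{-n}$ on $H^2$.
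\end{prop}

\begin{proof}
Take $c_1=1$. Once $c_1,\dots,c_n$ are chosen, the operator $T_n$ of $\sum_{j\le n}c_j\delta_{a_j}$ has finite rank and kernel $B_{Z_n}H^2$. So there is $\lambda_n\ge n$, larger than its predecessors, with $\|(I+\lambda_nT_n)^{-1}-\Pi_{Z_n}\|\le2^{-n-1}$. Choose $c_{n+1}$ with $c_{n+1}\|k_{a_{n+1}}\|_2^2\le2^{-n-2}/\lambda_n$. Then $T$ is bounded and $\lambda_n\|T-T_n\|\le2^{-n-1}$. The resolvent identity concludes the proof.
\end{proof}

\subsection{General case}

\begin{prop}\label{approx}
For every Carleson measure $\mu$ there are finitely supported measures $\mu_k$ in $\D$ whose operators $T_k$ are uniformly bounded and tend strongly to $T$, and whose distance functions satisfy $d_k\ge d-1/k$. Consequently $F(T_k)\to F(T)$ strongly for every continuous function $F$ on $[0,\infty)$.
\end{prop}

\begin{proof}
Let $r=1-1/k$, $k\ge2$, and $D_rf(z)=f(rz)$. The operators $D_r$ are self-adjoint contractions and tend strongly to $I$, so $D_rTD_r\to T$ strongly. Moreover
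\[
D_rTD_r=\int\langle\cdot,k_{ra}\rangle k_{ra}\,d\mu(a),
\]
and the integrand is norm continuous on $\supp\mu$. Take for $T_k$ a Riemann sum within $1/k$ of this integral. Its nodes lie in $r\cdot\supp\mu$. The last assertion follows by polynomial approximation.
\end{proof}

The operator $S_X$ maps the polynomials of degree less than $N$ into themselves. For such a polynomial $f$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{poly}
\|S_Xf\|_\infty\le\sqrt N\,\|\Pi_Xf\|_2\le\sqrt N\,\|f\|_2 .
\end{equation}

\begin{theorem}\label{norm}
Let $\mu$ be a Carleson measure and $1<p<\infty$. Then $I+\lambda T$ is invertible on $H^p$, and the norm of its inverse $R_\lambda$ is at most the norm of $P_+$ on $L^p$. If $\mu$ is determining, then $g_\lambda\to f$ in $H^p$ for every $f\in H^p$, and uniformly if $f$ is a polynomial.
\end{theorem}

\begin{proof}
First let $\mu$ be finitely supported in $\D$. Proposition~\ref{average} gives $|R_\lambda f|\le\E|S_Xf|$. Hence $\|R_\lambda f\|_p\le\|P_+\|_{p\to p}\|f\|_p$ for $f\in H^2\cap H^p$. If $f$ is a polynomial of degree less than $N$, then \eqref{poly} gives
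\[
\|R_\lambda f\|_\infty^2\le N\,\E\|\Pi_Xf\|_2^2=N\langle R_\lambda f,f\rangle .
\]
Both bounds on $R_\lambda f$ pass to general $\mu$ by Proposition~\ref{approx}, using an a.e.\ convergent subsequence and Fatou's lemma. The identities $R_\lambda(I+\lambda T)=(I+\lambda T)R_\lambda=I$ extend to $H^p$ by density.

If $\mu$ is determining, then $T$ is injective on $H^2$, and $\langle R_\lambda f,f\rangle\to0$ by the spectral theorem. This proves uniform convergence for polynomials, which are dense in $H^p$.
\end{proof}

Thus $g_\lambda=\lambda R_\lambda J^*g$ is defined from the data $g=Jf$ for every $f\in H^p$. By $g_\lambda(\zeta)$, $\zeta\in\T$, we mean the radial limit.

\begin{prop}\label{radial}
Let $f\in H^p$, $1<p<\infty$. Outside one null set, $g_\lambda(\zeta)$ exists for all $\lambda>0$ and is continuous in $\lambda$.
\end{prop}

\begin{proof}
For $\lambda$ in a small neighborhood of $\lambda_0>0$,
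\[
R_\lambda f=\sum_{n\ge0}(1-\lambda/\lambda_0)^n\,Q_{\lambda_0}^nR_{\lambda_0}f,
\]
with geometric convergence in $H^p$. By the radial maximal theorem, for a.e.\ $\zeta$ the series converges uniformly with respect to these $\lambda$ and to $z\in[0,\zeta)$. Countably many such neighborhoods cover $(0,\infty)$.
\end{proof}

To bound $\sup_\lambda|g_\lambda|$ it is therefore enough to bound maxima over finitely many $\lambda$.

\section{Asymptotic behavior}

\subsection{Off the support}

The first estimate is a $TT^*$ argument in the manner of Kolmogorov, Seliverstov and Plessner. It uses the fact that the sets of a chain are nested.

\begin{prop}\label{gram}
Let $(X_n)$ be a chain, let $\sigma:\T\to(0,\frac12]$ be continuous, and put $z_\zeta=(1-\sigma(\zeta))\zeta$. For $f\in H^2$,
\[
\int_\T\max_n|S_{X_n}f(z_\zeta)|^2\,\frac{dm(\zeta)}{\log(1/\sigma(\zeta))}\le C\|f\|_2^2 .
\]
\end{prop}

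\begin{proof}
Choose a maximizing index $n(\zeta)$ measurably and put $e_\zeta=B_{X_{n(\zeta)}}k_{z_\zeta}$. The maximum equals $|\langle f,e_\zeta\rangle|$. If $n(\zeta)\ge n(\xi)$ and $Y=X_{n(\zeta)}\setminus X_{n(\xi)}$, then $\langle e_\zeta,e_\xi\rangle=B_Y(z_\xi)k_{z_\zeta}(z_\xi)$. By symmetry, for all $\zeta,\xi$,
\[
|\langle e_\zeta,e_\xi\rangle|\le\frac1{|1-\overline{z_\zeta}z_\xi|}\le\frac C{\sigma(\zeta)+|\zeta-\xi|}.
\]
For bounded $h$, the inequality $2|h(\zeta)h(\xi)|\le|h(\zeta)|^2+|h(\xi)|^2$ now gives
\[
\Big\|\int h(\zeta)e_\zeta\,dm(\zeta)\Big\|_2^2\le\iint|h(\zeta)|^2\,|\langle e_\zeta,e_\xi\rangle|\,dm(\xi)\,dm(\zeta)\le C\int|h|^2\log\frac1\sigma\,dm .
\]
The proposition is the dual inequality.
\end{proof}

\begin{prop}\label{chains}
Let $(X_n)$ be a chain contained in a nonempty finite set $A\subset\D$. Put $d(\zeta)=\dist(\zeta,A)$, $\ell=\log(8/d)$ and $S_*f=\max_n|S_{X_n}f|$. Then, for $f\in H^2$ and for $f\in H^p$, $1<p<\infty$, respectively,
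\[
\int_\T(S_*f)^2\,\frac{dm}\ell\le C\|f\|_2^2,\qquad \|S_*f/\ell\|_p\le C_p\|f\|_p .
\]
\end{prop}

\begin{proof}
We identify $\zeta=e^{ix}$ with $x$ and put $\sigma=d/8\le\frac14$. On the circle, $P_+$ is half the identity plus the principal value convolution with $(1-e^{it})^{-1}=i/t+O(1)$. At the point $z_\zeta$ its kernel is $(1-(1-\sigma)e^{it})^{-1}$. The second kernel is at most $1/\sigma$ in modulus, and it differs from the first by $O(\sigma/t^2)$ for $\sigma\le|t|\le\pi$. Hence, almost everywhere,
\[
S_*f(\zeta)\le\max_n|S_{X_n}f(z_\zeta)|+C\mathcal Mf(\zeta)+\mathcal Lf(x),
\]
where
\[
\mathcal Lf(x)=\max_n\Big|\,\mathrm{p.v.}\!\int_{|x-y|<\sigma(x)}\frac{(\overline{B_{X_n}}f)(e^{iy})}{x-y}\,dy\Big| .
\]
For the first inequality, Proposition~\ref{gram} controls the first term. For the second, that term is at most $C\ell\,\mathcal Mf$ by the size of the kernel. As $\ell\ge\log4$, it remains to prove $\|\mathcal Lf\|_p\le C_p\|f\|_p$.

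The function $\sigma$ is positive and $\frac18$-Lipschitz. Take a maximal family of points $x_j$ such that the arcs $|x-x_j|<\sigma(x_j)/4$ are disjoint. The arcs $\Delta_j=\{|x-x_j|\le\sigma(x_j)\}$ cover the circle. On $3\Delta_j$ we have $\frac58\le\sigma/\sigma(x_j)\le\frac{11}8$, so the arcs $3\Delta_j$ have bounded overlap. For $x\in\Delta_j$, the integral defining $\mathcal Lf(x)$ only involves $3\Delta_j$.

Fix $j$ and regard $3\Delta_j$ as an interval of $\R$. For $a\in A$ and $y\in3\Delta_j$,
\[
\Big|\frac d{dy}\log P_a(e^{iy})\Big|\le\frac2{|e^{iy}-a|}\le\frac2{5\sigma(x_j)} .
\]
Let $\tilde P_a$ be the continuous function on $\R$ that equals $P_a(e^{iy})$ on $3\Delta_j$ and is constant on each complementary half-line. Since $e^{6/5}<4$, the ratio $\tilde P_a/\tilde P_a(x_j)$ lies in $[\frac14,4]$ and has total variation at most $10$. We may assume that the $X_n$ are distinct. Put
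\[
\phi_n(y)=\sum_{a\in X_n}\int_{x_j}^y\tilde P_a,\qquad t_n=8\sum_{a\in X_n}\tilde P_a(x_j).
\]
On $3\Delta_j$, the function $B_{X_n}(e^{iy})$ is a unimodular constant times $e^{i\phi_n(y)}$. Let $n>n'$, $\psi=\phi_n-\phi_{n'}$ and $\tau=(t_n-t_{n'})/8$. Because $X_{n'}\subset X_n$,
\[
0<\tau/4\le\psi'\le4\tau,\qquad\int_\R|\psi''|\le10\tau .
\]
On an interval $\Delta$ of length $2r$ the oscillation of $\psi$ is thus at most $8r\tau=D$. For a Lipschitz function $\varphi$ supported in $\Delta$, integration by parts gives
\[
\Big|\int e^{i\psi}\varphi\Big|\le\int\Big|\Big(\frac\varphi{\psi'}\Big)'\Big|\le\frac{160}\tau\big(\|\varphi\|_\infty+r\Lip\varphi\big),\qquad\frac{160}\tau=\frac{640|\Delta|}D .
\]
Together with the trivial bound $|\Delta|\|\varphi\|_\infty$, this verifies the hypotheses of Theorem~\ref{carleson}. By the remark following that theorem, $\int_{\Delta_j}(\mathcal Lf)^p\le C_p\int_{3\Delta_j}|f|^p$. Summing over $j$ finishes the proof.
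\end{proof}

\begin{theorem}\label{main}
Let $\mu$ be a Carleson measure and put $g_*=\sup_{\lambda>0}|g_\lambda|$, where $g_\lambda=Q_\lambda f$. For $f\in H^2$,
\begin{equation}\label{maximal}
\int_\T g_*^2\,\frac{dm}\ell\le C\|f\|_2^2 .
\end{equation}
For $f\in H^p$, $1<p<\infty$, we have $\|g_*/\ell\|_p\le C_p\|f\|_p$. The constants do not depend on $\mu$. If $\mu$ is determining and $f\in H^p$, then $g_\lambda\to f$ almost everywhere on $\T\setminus\supp\mu$.
\end{theorem}

\begin{proof}
Since $g_\lambda=f-R_\lambda f$, it suffices to prove both inequalities for $\max_n|R_{\lambda_n}f|$, with finitely many $\lambda_n$. By density we may assume $f\in H^2\cap H^p$. For finitely supported measures in $\D$, they follow from \eqref{transfer}, Jensen's inequality and Proposition~\ref{chains}.

For general $\mu$, take the measures $\mu_k$ of Proposition~\ref{approx}. Along a subsequence, $(I+\lambda_nT_k)^{-1}f\to R_{\lambda_n}f$ a.e.\ for every $n$. The corresponding weights satisfy $\liminf1/\ell_k\ge1/\ell$. Fatou's lemma gives the inequalities.

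Now let $\mu$ be determining. By Theorem~\ref{norm}, for every polynomial $h$,
\[
\limsup_{\lambda\to\infty}|R_\lambda f|\le\sup_\lambda|R_\lambda(f-h)|\quad\text{a.e.}
\]
After division by $\ell$, the right side has $L^p$ norm at most $C_p\|f-h\|_p$, which is arbitrarily small. So the left side vanishes a.e.\ where $d>0$.
\end{proof}

\subsection{On the whole circle}

We first construct chains in which the errors produced by many scales add up at the same point. Put
\[
N_j=2^{2^j},\qquad\sigma_j=2^{-j}/N_j,\qquad\rho_j=1-\sigma_j,\qquad A_j=\{\rho_je^{2\pi i\nu/N_j}:0\le\nu<N_j\},
\]
\[
u_j(z)=2^{-j}\sum_{1\le l<N_j}(\rho_jz)^{lN_j}.
\]
The spectrum of $u_j$ lies in $[N_j,N_{j+1})$. Since $\rho_j^{N_j}\le\exp(-2^{-j})$, we have $\|u_j\|_2^2\le2^{-j}$.

\begin{prop}\label{example}
There are an integer $j_0$, a constant $c>0$ and a set $\Omega\subset\T$ of positive measure with the following property. For any $j_2\ge j_1\ge j_0$ there are a chain $(X_n)$ in $A_{j_1}\cup\dots\cup A_{j_2}$ and unimodular numbers $\gamma_j$ such that, for all $\alpha_j\ge0$,
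\[
\max_n\Big|S_{X_n}\Big(\sum_{j=j_1}^{j_2}\alpha_j\gamma_ju_j\Big)\Big|\ge c\sum_{j=j_1}^{j_2}\alpha_j\qquad\text{on }\Omega .
\]
\end{prop}

\begin{proof}
Let $\Omega$ consist of the points $e^{ix}$, $1\le x\le2$, such that $\dist(x,2\pi\Z/N_k)\ge2^{-k/4}/N_k$ for all $k\ge j_0$. It has positive measure if $j_0$ is large. Put $\varepsilon=2^{-3j_0/4}$. In what follows $j$ and $k$ range over $[j_1,j_2]$.

Let $X(x)$ be the set of points of $\bigcup A_k$ with argument in $[0,x]$. These sets form a chain. Fix $e^{ix}\in\Omega$ and write $X=X(x)$.

Let $s$ run over the angular distances from $x$ to the points of $A_k$ on one side of $x$, up to a bound lying in $[1,2]$. These distances form an arithmetic progression with step $2\pi/N_k$ and first term in $[2^{-k/4}/N_k,\,2\pi/N_k]$. Separating the first term and comparing the rest with an integral, we get, for $0\le t\le1$,
\begin{align}
\sum_s\frac{\sigma_k}{t+s}&=\frac{2^{-k}}{2\pi}\min\Big(\log\frac1t,\log N_k\Big)+O(2^{-3k/4}),\label{s1}\\
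\sum_s\frac{\sigma_k(t+\sigma_k)}{(t+s)^2}&=O(2^{-3k/4}).\label{s2}
\end{align}

Let $a=\rho_je^{i(x+t)}\in A_j$ with $0<t\le1$, and note that $t\ge\sigma_j$. For $a'=\rho_ke^{i(x-s)}\in X$ and $\tau=t+s\le3$,
\[
1-b_{a'}(a)=\sigma_k\,\frac{1+\rho_je^{i\tau}}{1-\rho_j\rho_ke^{i\tau}}=\frac{2i\sigma_k}\tau+O\Big(\sigma_k+\frac{\sigma_k(t+\sigma_k)}{\tau^2}\Big).
\]
This quantity is $O(\sigma_k/\tau)=O(\varepsilon)$, so $-\log b_{a'}(a)$ has the same expansion. Summing over $a'\in X$ by \eqref{s1} and \eqref{s2}, we find
\begin{equation}\label{phase}
\overline{B_X(a)}=e^{i\theta(\log(1/t))}+O(\varepsilon),\qquad\theta(v)=\frac1\pi\sum_k2^{-k}\min(v,\log N_k).
\end{equation}
The function $\theta$ does not depend on $x$.

Next, $\sigma_j\sum_{a\in A_j}k_a(z)=2^{-j}\sum_{l\ge0}(\rho_jz)^{lN_j}$. By \eqref{poly} we have $\|S_Xz^n\|_\infty\le\sqrt{n+1}$. So the terms with $l=0$ or $l\ge N_j$ contribute $O(2^{-j})$ after $S_X$ is applied. Since $S_Xk_a=\overline{B_X(a)}k_a$,
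\[
S_Xu_j(e^{ix})=\sigma_j\sum_{a\in A_j}\overline{B_X(a)}\,k_a(e^{ix})+O(2^{-j}).
\]
The points with argument in $[0,x]$ are zeros of $B_X$. Those with argument in $(x+1,2\pi)$ contribute $O(2^{-j})$. For the remaining points $a=\rho_je^{i(x+t)}$ we have $k_a(e^{ix})=1/(it)+O(1+\sigma_j/t^2)$. We use \eqref{phase}, together with \eqref{s1} and \eqref{s2} with zero shift, to obtain
\[
i\,S_Xu_j(e^{ix})=\sum_t\frac{\sigma_j}t\,e^{i\theta(\log(1/t))}+O(\varepsilon),\qquad\sum_t\frac{\sigma_j}t=\kappa+O(\varepsilon),
\]
where $\kappa=(\log2)/(2\pi)$.

The terms with $t>N_j^{-1/8}$ have total weight at most $\kappa/8+O(\varepsilon)$. For the other terms, $v=\log(1/t)$ lies between $\frac18\log N_j$ and $2\log N_j$. A geometric sum shows that $0\le v\theta'(v)\le(2\log2)/\pi$ wherever $\theta'$ exists. Hence for these terms
\[
|\theta(v)-\theta(\log N_j)|\le\frac{2\log2}\pi\log8<1 .
\]
Put $\gamma_j=ie^{-i\theta(\log N_j)}$. As $\cos1>\frac12$, for large $j_0$ we get
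\[
\Re\big(\gamma_jS_Xu_j(e^{ix})\big)\ge\Big(\frac7{16}-\frac18\Big)\kappa-O(\varepsilon)\ge\frac\kappa4 .
\]
The same set $X$ serves for every $j$, so we may multiply by $\alpha_j$ and sum.
\end{proof}

\begin{coro}\label{sharp}
Let $\Lambda$ be positive and nonincreasing on $(0,2]$, with $\Lambda(t)=o(\log(1/t))$ as $t\to0$. Then \eqref{maximal}, with $\Lambda(d)$ in place of $\ell$, does not hold with a constant independent of $\mu$.
\end{coro}

\begin{proof}
Take $j_1=j_2=j$ and $f=u_j$. Order $A_j$ by argument and apply Proposition~\ref{converse}. On $\Omega$ we have $g_*\ge c-|f|-\sum_n|R_{\lambda_n}f-\Pi_{Z_n}f|$, and the subtracted terms have $L^2$ norm at most $2\|f\|_2$. So $\|g_*\|_2$ stays bounded below as $j\to\infty$. On the other hand, $\|f\|_2^2\le2^{-j}$ and $\Lambda(d)\le\Lambda(\sigma_j)=o(2^j)$.
\end{proof}

\begin{theorem}\label{weyl}
Let $(\omega(n))_{n\ge0}$ be positive and nondecreasing, and put $\|f\|_\omega^2=\sum\omega(n)|\hat f(n)|^2$ for $f\in H^2$.
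\begin{enumerate}
\item If $\sum_{n\ge1}1/(n\omega(n))<\infty$, then $\|g_*\|_2\le C_\omega\|f\|_\omega$ for every Carleson measure $\mu$. If moreover $\mu$ is determining and $\|f\|_\omega<\infty$, then $g_\lambda\to f$ a.e.\ on $\T$.
\item If $\sum_{n\ge1}1/(n\omega(n))=\infty$, there are a determining discrete Carleson measure in $\D$ and a function $f$ with $\|f\|_\omega<\infty$ such that $\limsup_{\lambda\to\infty}|g_\lambda|=\infty$ a.e.\ on $\T$.
\end{enumerate}
\end{theorem}

\begin{proof}
By condensation, $\sum1/(n\omega(n))$ converges if and only if $\sum_j2^j/\omega(N_j)$ does.

1. Let $N\ge2$ and $\rho=1-1/N$. A polynomial $q$ of degree less than $N$ is the convolution of $q(\rho\,\cdot)$ with $\rho^{-N}\zeta^NP_\rho(\zeta)$, and this kernel has $L^1$ norm at most $4$. Apply this to $q=S_{X_n}h$, where $h$ has degree less than $N$. Proposition~\ref{gram} with $\sigma=1/N$ then gives, for any chain,
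\[
\|S_*h\|_2\le C\sqrt{\log N}\,\|h\|_2 .
\]
Let $f_j$ be the part of $f$ with spectrum in $[N_j,N_{j+1})$. Then
\[
\|S_*f\|_2\le C\|f\|_2+C\sum_{j\ge0}2^{j/2}\|f_j\|_2\le C\|f\|_2+C\Big(\sum_j\frac{2^j}{\omega(N_j)}\Big)^{1/2}\|f\|_\omega .
\]
We pass from chains to measures, and from the maximal inequality to convergence, as in Theorem~\ref{main}. Here we use that polynomials are dense for $\|\cdot\|_\omega$.

2. Put $\alpha_j=2^j/\omega(N_{j+1})$, so that $\sum\alpha_j=\infty$. The $u_j$ have disjoint spectra, whence
\[
\Big\|\sum_{j_1}^{j_2}\alpha_j\gamma_ju_j\Big\|_\omega^2\le\sum_{j_1}^{j_2}\alpha_j .
\]
Take $j_2$ large in Proposition~\ref{example}, then rescale and rotate. For any $j_1\ge j_0$, any $k$ and any $L$, we obtain a polynomial $q$ with $\|q\|_\omega$ as small as we wish, and a chain $(X_n)$ in $\{|z|\ge\rho_{j_1}\}$, such that
\begin{equation}\label{block}
\max_n|S_{X_n}q|\ge L\qquad\text{on }e^{ik}\Omega .
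\end{equation}

We define polynomials $q_k$ and finite lists of distinct points $Y_k$ by induction, starting from $Y_0=\emptyset$. At step $k$ write $Y=Y_{k-1}$, and take $j_1$ so large that $\rho_{j_1}$ exceeds $\frac12$ and the moduli of all points of $Y$. Put
\[
L=k+1+\sup_X\|S_X(q_1+\dots+q_{k-1})\|_\infty ,
\]
which is finite by \eqref{poly}. Choose $q_k$ and a chain $(X_n)$ satisfying \eqref{block}, with
\[
\|q_k\|_\omega\le2^{-k},\qquad|Y|\,\|q_k\|_2\le2^{-k},\qquad\Lip(B_Y|_\T)\,\|q_k\|_2\le1 .
\]
Form $Y_k$ by appending to $Y$ the points of this chain, in their order of appearance, and then the point $1/(k+2)$.

The commutator of $P_+$ with multiplication by $\overline{B_Y}$ has a kernel bounded by $\Lip(B_Y|_\T)$. Therefore $|S_{Y\cup X_n}q_k-\overline{B_Y}S_{X_n}q_k|\le1$. Let $Z_n$ be the set of the first $n$ points of the resulting infinite list. We have shown that
\[
\max_{n\le|Y_k|}|S_{Z_n}(q_1+\dots+q_k)|\ge k\qquad\text{on }e^{ik}\Omega .
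\]
Put $f=\sum q_k$, so that $\|f\|_\omega\le1$. The function $\max_{n\le|Y_k|}|S_{Z_n}\sum_{l>k}q_l|$ has $L^2$ norm at most $2^{-k}$, so it tends to $0$ a.e. Rotation by one radian is ergodic, so almost every point lies in infinitely many of the sets $e^{ik}\Omega$. Hence $\limsup_n|\Pi_{Z_n}f|=\infty$ a.e.

Let $\mu$ be given by Proposition~\ref{converse}. It is determining, because its atoms accumulate at $0$. Since $R_{\lambda_n}f-\Pi_{Z_n}f\to0$ a.e., the theorem follows.
\end{proof}

\subsection{Noisy data and spectral expansions}

In this subsection all operators act on $H^2$ or $L^2(\mu)$. Let $J=VT^{1/2}$ be the polar decomposition and $W=JJ^*$. Put
\[
U_\lambda=(\lambda T)^{1/2}R_\lambda=\sqrt\lambda\,J^*(I+\lambda W)^{-1}V .
\]
Functions in the range of $J^*$ are analytic across $\T\setminus\supp\mu$.

\begin{prop}\label{point}
For every Carleson measure $\mu$, every $\lambda>0$, $h\in H^2$ and $\zeta\in\T\setminus\supp\mu$,
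\[
|U_\lambda h(\zeta)|^2\le\frac9{2d(\zeta)}\|h\|_2^2 .
\]
\end{prop}

\begin{proof}
We may assume that $\mu$ is finitely supported in $\D$. Indeed, Proposition~\ref{approx} then gives the general inequality a.e.\ off the support, and continuity gives it at every point there.

Put $u(a)=(1-\bar\zeta a)^{-1}$. Then $J^*g(\zeta)=\langle g,u\rangle_{L^2(\mu)}$, so it suffices to bound
\[
\Sigma=\lambda\|(I+\lambda W)^{-1}u\|^2_{L^2(\mu)} .
\]
The kernel of $W$ is $(1-\bar az)^{-1}$, and
\[
u(z)\overline{u(a)}=\frac{u(z)+\overline{u(a)}-1}{1-\bar az}.
\]
Writing $M_\varphi$ for multiplication by $\varphi$, this says that $\langle\cdot,u\rangle u=M_uW+WM_{\bar u}-W$. By cyclicity of the trace,
\[
\Sigma=\lambda\tr\big(W(I+\lambda W)^{-2}M_{u+\bar u-1}\big)=\lambda\tr\big(JR_\lambda^2J^*M_{u+\bar u-1}\big).
\]
Here $(u+\bar u-1)(a)=P_a(\zeta)$. Put $d=d(\zeta)$ and $w=(1-d/2)\zeta$. For $a\in\supp\mu$ we have $|1-\bar wa|\le\frac32|\zeta-a|$, so
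\[
1-|b_w(a)|^2=\frac{(1-|w|^2)(1-|a|^2)}{|1-\bar wa|^2}\ge\frac{2d}9P_a(\zeta).
\]
Let $T'$ and $R'_\lambda$ be the operators of the measure $|b_w|^2\mu$, and put $H=\lambda(T-T')\ge0$. We obtain $\Sigma\le\frac9{2d}\tr(R_\lambda HR_\lambda)$. The resolvent identity gives
\[
R'_\lambda-R_\lambda=R_\lambda HR_\lambda+R_\lambda HR'_\lambda HR_\lambda\ge R_\lambda HR_\lambda .
\]
Finally, $T'$ is unitarily equivalent to the compression of $T$ to $b_wH^2$, which has codimension one. The eigenvalues, in decreasing order, therefore satisfy $s'_n\ge s_{n+1}$, and
\[
\tr(R'_\lambda-R_\lambda)=\sum_{n\ge0}\Big(\frac{\lambda s_n}{1+\lambda s_n}-\frac{\lambda s'_n}{1+\lambda s'_n}\Big)\le\frac{\lambda s_0}{1+\lambda s_0}<1 .\qedhere
\]
\end{proof}

\noindent{\bf Definition.} A \emph{filter} with constant $K$ is a family of Borel functions $F_\lambda$ on $(0,\|T\|]$ such that
\[
|F_\lambda(s)|\le K\lambda s,\qquad|1-F_\lambda(s)|\le K/(\lambda s).
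\]
For determining $\mu$ and data $g\in L^2(\mu)$, its approximants are $g^F_\lambda=T^{-1}F_\lambda(T)J^*g$.

\medskip
Patil's filter is $\lambda s/(1+\lambda s)$. Other examples are the spectral cut-off $\chi_{[1/\lambda,\infty)}$ and Landweber's filter $1-(1-s/\|T\|)^n$, with $\lambda=n/\|T\|$.

\begin{theorem}\label{noise}
Let $\mu$ be a determining Carleson measure, $F$ a filter with constant $K$, $f\in H^2$ and $g=Jf+\eta$ with $\eta\in L^2(\mu)$. At every $\zeta\in\T\setminus\supp\mu$,
\[
|g^F_\lambda(\zeta)-Q_\lambda f(\zeta)|\le\frac{9(K+1)}{\sqrt{d(\zeta)}}\Big(\|U_\lambda f\|_2+\sqrt\lambda\,\|\eta\|_{L^2(\mu)}\Big).
\]
Consequently, for $\zeta\in\T\setminus\supp\mu$ outside a null set that depends only on $f$ and $\mu$, we have $g^F_\lambda(\zeta)\to f(\zeta)$ whenever $\lambda\to\infty$ and $\lambda\|\eta\|^2_{L^2(\mu)}\to0$.
\end{theorem}

\begin{proof}
The definition of a filter gives
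\[
\Big|F_\lambda(s)-\frac{\lambda s}{1+\lambda s}\Big|\le\frac{4(K+1)\lambda s}{(1+\lambda s)^2},\qquad|F_\lambda(s)|\le\frac{2(K+1)\lambda s}{1+\lambda s}.
\]
Since $J^*=T^{1/2}V^*$, there are Borel functions $\beta_1,\beta_2$, bounded by $4(K+1)$, such that
\[
g^F_\lambda-Q_\lambda f=U_\lambda\big(\beta_1(T)U_\lambda f+\sqrt\lambda\,\beta_2(T)V^*\eta\big).
\]
Proposition~\ref{point} gives the inequality. By the spectral theorem $\|U_\lambda f\|_2\to0$, so the convergence follows from Theorem~\ref{main}.
\end{proof}

\begin{coro}\label{spectral}
If $\mu$ is a determining Carleson measure and $f\in H^2$, then $\chi_{[s,\infty)}(T)f\to f$ almost everywhere on $\T\setminus\supp\mu$ as $s\downarrow0$.
\end{coro}

\section{Applications}

\begin{exmp}[The half-plane]
Let $f\in H^2(\C_+)$ be observed on a set $E\subset\R$ of positive measure. The unitary map induced by the Cayley transform carries the half-plane version of \eqref{min} to \eqref{min} itself, with $\mu$ equal to $m$ restricted to the image of $E$. By Theorem~\ref{main}, $g_\lambda\to f$ a.e.\ on $\R\setminus\overline E$. That theorem makes no claim on $\overline E\setminus E$.

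For an interval, the question of \cite{G} thus has a positive answer. The opposite is asserted in \cite{G} on the strength of its Example~2. The function used there is $(1-ix)/(1+x^2)=1/(1+ix)$. It has a pole at $i$, so it is not the trace of an element of $H^2(\C_+)$, and there is no conflict with our result.
\end{exmp}

\begin{exmp}[Positive Hankel matrices]
Let $(h_{j+k})_{j,k\ge0}$ be a bounded, positive and injective Hankel matrix, acting on Taylor coefficients. By Hamburger's theorem, $h_n=\int t^n\,d\mu(t)$ for a positive measure $\mu$. Boundedness forces $\supp\mu\subset[-1,1]$ and says that $\mu$ is a Carleson measure. The matrix is that of $T$, and $\supp\mu$ meets $\T$ in at most two points. By Corollary~\ref{spectral}, the spectral expansion of every $f\in H^2$ converges a.e.\ on $\T$, whatever the nature of the spectrum.
\end{exmp}

\begin{exmp}[Doubly orthogonal systems]
Let $\supp\mu$ be infinite and contained in $\{|z|\le r\}$, $r<1$. Then $T$ is compact and injective. Let $s_0\ge s_1\ge\dots$ be its eigenvalues and $\varphi_n$ the corresponding orthonormal eigenfunctions. They are also orthogonal in $L^2(\mu)$. Such systems go back to Bergman; see \cite{FM,GPS}. We claim that for $f\in H^p$, $1<p<\infty$, and $c_k=\langle f,\varphi_k\rangle$,
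\[
\Big\|\sup_n\Big|\sum_{k\le n}c_k\varphi_k\Big|\Big\|_p\le C_{p,r}\|f\|_p ,
\]
and that $\sum c_k\varphi_k$ converges to $f$ in $H^p$ and a.e.\ on $\T$. In particular, $(\varphi_n)$ is a Schauder basis of $H^p$.

We use two familiar properties of these systems. First, the compression of $T$ to $zH^2$ is unitarily equivalent to the operator of $|z|^2\mu\le r^2\mu$, so $s_{n+1}\le r^2s_n$. Second, $\int h|\varphi_n|^2d\mu=s_n\int h|\varphi_n|^2dm$ for polynomials $h$ and their conjugates. This yields the balayage identity
\[
|\varphi_n(\zeta)|^2=\frac1{s_n}\int P_a(\zeta)|\varphi_n(a)|^2\,d\mu(a)\le\frac{1+r}{1-r},\qquad\zeta\in\T .
\]
Hence $|c_k|\le C_r\|f\|_p$, and $c_k\to0$ by density of polynomials. The formula $g_\lambda=\sum_k\frac{\lambda s_k}{1+\lambda s_k}c_k\varphi_k$ extends from $H^2$ to $H^p$ by continuity. Taking $\lambda=1/s_n$, we get
\[
\Big\|\sum_{k\le n}c_k\varphi_k-g_{1/s_n}\Big\|_\infty\le C_r\sum_kr^{2|k-n|}|c_k| .
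\]
The right side is at most $C_r\|f\|_p$ and tends to $0$. Since $d\ge1-r$, the claim follows from Theorems~\ref{norm} and \ref{main}. When $\mu$ is arc length on $|z|=r$, we have $\varphi_n=z^n$ and the claim is the Carleson--Hunt theorem.
\end{exmp}

\begin{exmp}[Malmquist--Takenaka series]
Let $a_1,a_2,\dots$ be distinct points of $\D$ with $\sum(1-|a_n|)=\infty$. The partial sums of the associated Malmquist--Takenaka series are $f-\Pi_{Z_n}f$. By \eqref{poly} they converge uniformly when $f$ is a polynomial. The proof of Theorem~\ref{weyl} therefore also shows the following, for positive nondecreasing $\omega$. The condition $\|f\|_\omega<\infty$ implies convergence a.e.\ for all such sequences if and only if $\sum1/(n\omega(n))<\infty$. For instance, $\omega(n)=\log^{1+\varepsilon}(n+2)$ suffices for every $\varepsilon>0$, while $\omega(n)=\log(n+2)$ does not.
\end{exmp}

\end{document}
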